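\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\numberwithin{thm}{section}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\title{Homological Matching: A Short Proof of Stability\\ for Topological Parallax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To test whether a trained model respects the shape of its data, Smith, Catanzaro, Angeloro, Patel, and Bendich defined \emph{homological matching}. Their main theorem says that this property survives perturbation of the dataset. They prove it by interleaving two-parameter persistence modules and chasing a diagram.

We give a shorter, self-contained proof with the same constants. Matching is equivalent to a single inclusion between groups of cycles and boundaries, in which the second parameter does not appear. The triangle inequality then gives stability in one line.
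\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $X$ be a finite dataset in a space $V$, and let $K \subset V$ be the set of inputs accepted by a model trained on $X$. The distance between two data points can be measured in $V$, or along paths that stay in $K$. \emph{Topological parallax}, due to \citet{smith}, studies $K$ by comparing the two resulting Rips filtrations. Its criterion, homological matching, relates the scales at which a cycle is filled in each of them.

The main theorem of that work \cite[Theorem~5.4]{smith} concerns noise. If $X$ and $K$ are matched at scales $(\lambda,\delta,\omega)$ and each data point moves at most $\kappa$ within $K$, then matching holds at $(\lambda-\kappa,\delta-\kappa,\omega+\kappa)$, provided the short edges of the new dataset are undistorted. The contribution of this note is a simpler proof of that result, stated here as Theorem~\ref{thm:stability}. The proof uses only the triangle inequality and the definition of simplicial homology.

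\subsection{Assumptions and Motivation}
We work in the full generality of \cite{smith}.

\begin{defn}[Datasets and Models]
Let $(V,d_V)$ be a geodesic space. A \emph{model} is a set $K \subset V$ equal to the closure of its interior $K^\circ$. A \emph{dataset} for $K$ is a finite set $X \subset K^\circ$. For $x,y \in K$, let $d_K(x,y)$ be the infimum of the lengths of paths in $K$ from $x$ to $y$, with $\inf\emptyset=\infty$.
\end{defn}

Both $d_V$ and $d_K$ satisfy the triangle inequality, and $d_V \leq d_K$. Homology may be taken with any coefficients, in one degree or in all degrees together.

Why should a shorter proof exist? The parallax complex has a scale parameter $\alpha$ and a distortion parameter $\varepsilon$, and the original argument tracks both. It interleaves the Rips filtrations, deduces a $(\kappa,2\kappa)$-interleaving of the parallax complexes, and passes to homology \cite[Lemmas~3.3 and~3.4, Corollary~3.5]{smith}. It then follows a kernel through a diagram of eight homology groups and three commuting squares.

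However, matching asks only that \emph{some} $\varepsilon$ works, and increasing $\varepsilon$ can only help. So the distortion never has to be estimated, and the two-parameter interleaving can be dropped. Also, a perturbation is a bijection, so every complex involved lies in one fixed simplex. Homology classes at different scales belong to different quotients and must be compared by maps, whereas cycles and boundaries all belong to one chain group. Working there removes the induced maps and the diagram.

\subsection{Outline}
Section~\ref{sec:parallax} defines the complexes, and Section~\ref{sec:perturbation} gives the one metric estimate. Section~\ref{sec:HM} eliminates $\varepsilon$ and proves the theorem. Section~\ref{sec:interpretation} interprets the proof and compares the statement with the original. Section~\ref{sec:example} shows that one restriction on the range of scales in \cite{smith} cannot be counted as part of the conclusion. The Supplementary Material checks that other readings of the original definitions leave the proof unchanged.

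\subsection{Related Work}
The closest work is \cite{smith}, which contains the only earlier proof known to us. The definitions are theirs, as is the plan of applying the hypothesis on the old dataset to a cycle of the new one. They also note that the parallax complex is constant for large $\varepsilon$, and that matching may be tested there \cite[Lemma~2.6 and the note after Lemma~5.3]{smith}. Their stability proof does not use that observation, and ours starts from it.

The intersection of the cycles at one scale with the boundaries at a later scale appears in the definition of persistent homology by \citet{elz}. \citet[Definition~5.6 and Proposition~5.7]{mp} build their birth-death function from this intersection and use the same monotonicity that we do. The estimate in Section~\ref{sec:perturbation} is the standard one behind stability of Rips complexes; see \citet[Lemma~4.3]{cdo} and \cite[Lemma~3.3]{smith}. None of these results is assumed below.

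\section{The Parallax Bi-Complex}
\label{sec:parallax}
For an edge $e=\{x,y\} \subset X$, put $\rho_V(e)=\frac12 d_V(x,y)$ and $\rho_K(e)=\frac12 d_K(x,y)$.

\begin{defn}[Rips and Parallax Complexes]
\label{def:parallax}
For $\alpha,\varepsilon \geq 0$, define three complexes with vertex set $X$. A simplex belongs to
\begin{align*}
R_\alpha &\quad\text{if each of its edges has } \rho_V(e) \leq \alpha,\\
Q_\alpha &\quad\text{if each of its edges has } \rho_K(e) \leq \alpha,\\
P_{\alpha,\varepsilon} &\quad\text{if each of its edges has } \rho_K(e) \leq \min\{\alpha,\ \rho_V(e)+\varepsilon\}.
\end{align*}
\end{defn}

In \cite{smith} these are the Rips complexes $R(X,V)$ and $R(X,K)$ and the parallax complex $P(X,K,V)$. Each grows with its parameters. Since $0 \leq \rho_V \leq \rho_K$, for all $\alpha,\varepsilon\geq 0$ we have
\begin{equation}
\label{eq:sandwich}
P_{\alpha,0} \subset P_{\alpha,\varepsilon} \subset P_{\alpha,\alpha} = Q_\alpha \subset R_\alpha .
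\end{equation}

For a complex $A$ with vertex set $X$, let $Z(A)$ and $B(A)$ be its cycles and boundaries, so that $HA=Z(A)/B(A)$. We regard $Z(A)$ and $B(A)$ as subgroups of the chain group of the full simplex on $X$. Both grow with $A$.

\section{Perturbation}
\label{sec:perturbation}
This section contains all of the geometry in the proof.

\begin{defn}[Pointwise $K$-Perturbation]
For datasets $X,X'$ and $\kappa\geq0$, the notation $f:X \overset{\kappa}{\approx}_K X'$ means that $f:X\to X'$ is a bijection with $d_K(x,f(x)) \leq \kappa$ for all $x\in X$.
\end{defn}

This holds whenever each $x$ is joined to $f(x)$ by a $K$-geodesic of length at most $\kappa$, which is the hypothesis in \cite{smith}. Primes denote objects built from $X'$. We give the vertex $f(x)$ the label $x$, so that $R'$, $Q'$, and $P'$ also have vertex set $X$.

\begin{lemma}[Edge Lemma]
\label{lem:edge}
If $f:X \overset{\kappa}{\approx}_K X'$, then $R'_\alpha \subset R_{\alpha+\kappa}$ and $Q_\alpha \subset Q'_{\alpha+\kappa}$ for all $\alpha \geq 0$.
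\end{lemma}
\begin{proof}
Each point moves at most $\kappa$ in $d_K$, hence also in $d_V$. The triangle inequality gives
\[
d_V(x,y) \leq d_V(f(x),f(y))+2\kappa
\quad\text{and}\quad
d_K(f(x),f(y)) \leq d_K(x,y)+2\kappa .
\]
Halving, $\rho_V\leq\rho'_V+\kappa$ and $\rho'_K\leq\rho_K+\kappa$ on every edge.
\end{proof}

\section{Homological Matching}
\label{sec:HM}
Matching has a small-scale part, which identifies the complexes, and a large-scale part, which compares the deaths of their cycles.

\begin{defn}[Locally Simplicially Matched]
For $\lambda \geq 0$, the pair $(X,K)$ is \emph{$\lambda$-locally simplicially matched} [LSM] if $P_{t,0}=R_t$ whenever $0\leq t \leq \lambda$.
\end{defn}

In that case \eqref{eq:sandwich} gives $P_{\lambda,\varepsilon}=R_\lambda$ for every $\varepsilon$, so the two kernels below lie in the same group.

\begin{defn}[Homologically Matched]
\label{def:HM}
For $0\leq\lambda\leq\delta\leq\omega$, a $\lambda$-LSM pair $(X,K)$ is \emph{$(\lambda,\delta,\omega)$-homologically matched} [HM] if, for some $0\leq\varepsilon_1\leq\varepsilon_2$, the maps induced by inclusion satisfy
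\begin{equation}
\label{eq:ker}
\ker\left(HR_\lambda \to HR_\delta\right) \subset \ker\left(HP_{\lambda,\varepsilon_1} \to HP_{\omega,\varepsilon_2}\right).
\end{equation}
\end{defn}

This is the condition of \cite[Definition~5.1]{smith}, on a slightly wider range of scales (see Section~\ref{sec:interpretation}). The next lemma removes both homology and $\varepsilon$ from it.

\begin{lemma}[Filling Lemma]
\label{lem:filling}
For $0\leq\lambda\leq\delta\leq\omega$, a $\lambda$-LSM pair $(X,K)$ is $(\lambda,\delta,\omega)$-HM if and only if
\[
Z(R_\lambda)\cap B(R_\delta) \subset B(Q_\omega).
\]
\end{lemma}
\begin{proof}
The class of a cycle vanishes in a complex exactly when the cycle is a boundary there. Since $P_{\lambda,\varepsilon_1}=R_\lambda$, condition \eqref{eq:ker} therefore reads $Z(R_\lambda)\cap B(R_\delta) \subset B(P_{\omega,\varepsilon_2})$. By \eqref{eq:sandwich}, the right side is always contained in $B(Q_\omega)$, and equals it for $(\varepsilon_1,\varepsilon_2)=(0,\omega)$.
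\end{proof}

\begin{thm}[Stability of Homological Matching]
\label{thm:stability}
Let $(X,K)$ be $(\lambda,\delta,\omega)$-HM, let $f:X \overset{\kappa}{\approx}_K X'$, and let $(X',K)$ be $(\lambda-\kappa)$-LSM, so in particular $\kappa\leq\lambda$. Then $(X',K)$ is $(\lambda-\kappa,\delta-\kappa,\omega+\kappa)$-HM.
\end{thm}
\begin{proof}
We have
\begin{equation}
\label{eq:proof}
Z(R'_{\lambda-\kappa})\cap B(R'_{\delta-\kappa})
\;\subset\; Z(R_\lambda)\cap B(R_\delta)
\;\subset\; B(Q_\omega)
\;\subset\; B(Q'_{\omega+\kappa}).
\end{equation}
The outer inclusions hold by Lemma~\ref{lem:edge}, and the middle one by Lemma~\ref{lem:filling} for $X$. Now apply Lemma~\ref{lem:filling} to $X'$.
\end{proof}

\section{Interpretation}
\label{sec:interpretation}
Matching says that every cycle of one complex that bounds in a second also bounds in a third. Such a statement stays true if the first two complexes shrink and the third grows. This is the whole content of \eqref{eq:proof}, and it explains the signs in $(\lambda-\kappa,\delta-\kappa,\omega+\kappa)$.

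It remains to compare ranges of scales. Let
\[
\lambda_{\sup,X}=\min\{\rho_V(e) : \rho_K(e)>\rho_V(e)\},\qquad \min\emptyset=\infty .
\]
For $t<\lambda_{\sup,X}$, every edge of $R_t$ lies in $P_{t,0}$. For $t=\lambda_{\sup,X}<\infty$, a minimizing edge lies in $R_t$ but not in $Q_t$. Thus $(X,K)$ is $\lambda$-LSM if and only if $\lambda<\lambda_{\sup,X}$.

Smith et al.\ introduce condition \eqref{eq:ker} for scales $0\leq\lambda<\lambda_{\sup,X}<\delta\leq\omega$. Definition~\ref{def:HM} relaxes $\lambda_{\sup,X}<\delta$ to $\lambda\leq\delta$, so Theorem~\ref{thm:stability} applies whenever their hypotheses hold. It yields their kernel inclusion for $X'$, together with $0\leq\lambda-\kappa<\lambda_{\sup,X'}$ and $\delta-\kappa\leq\omega+\kappa$.

The remaining inequality, $\lambda_{\sup,X'}<\delta-\kappa$, is not addressed by the original proof, which also ends with the kernel inclusion. The next section shows that it can fail. It must therefore be read as a convention about which scales are of interest, or else added as a hypothesis. The convention is natural, because matching is automatic when $\delta<\lambda_{\sup,X}$: then $R_\delta=Q_\delta\subset Q_\omega$.

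\section{Example: Two Points and a Void}
\label{sec:example}
Fix any $0<\kappa\leq\frac12$. In $V=\mathbb{R}^2$, let
\[
K=\{p : \|p\|\geq\kappa\},\qquad X=\{(\pm1,0)\},\qquad X'=\{(\pm1,\kappa)\}.
\]
Vertical translation gives $X \overset{\kappa}{\approx}_K X'$. The only edge $e$ of $X$ has $\rho_V(e)=1$ and
\[
\sqrt{1+\kappa^2}\leq\rho_K(e)\leq1+\kappa .
\]
The lower bound holds because a path in $K$ between the two points crosses the vertical axis at distance at least $\kappa$ from the origin. The upper bound comes from the polygonal path through $X'$. Hence $\lambda_{\sup,X}=1$ and $Q_2=R_2$. So $(X,K)$ is $(\frac12,2,2)$-HM, at scales in the range used by \cite{smith}.

The segment joining the points of $X'$ lies in $K$, so $\lambda_{\sup,X'}=\infty$ and $(X',K)$ is LSM at every scale. All hypotheses of \cite[Theorem~5.4]{smith} hold, and so does the kernel inclusion for $X'$. But $\lambda_{\sup,X'}<2-\kappa$ is false.

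\section*{Limitations}
The theorem asserts only that suitable distortion parameters exist for $X'$, and our proof supplies $(0,\omega+\kappa)$. The original proof supplies $(\varepsilon_1+2\kappa,\varepsilon_2+2\kappa)$. A reader who wants those particular values needs the estimate of \cite[Lemma~3.4]{smith} that we avoided: each edge of $P_{\omega,\varepsilon_2}$ has
\[
\rho'_K(e)\leq\rho_K(e)+\kappa\leq\min\{\omega+\kappa,\ \rho'_V(e)+\varepsilon_2+2\kappa\}.
\]
Then \eqref{eq:proof} holds with $P_{\omega,\varepsilon_2}$ and $P'_{\omega+\kappa,\varepsilon_2+2\kappa}$ in place of $Q_\omega$ and $Q'_{\omega+\kappa}$, still with no diagram. As in \cite{smith}, perturbations are bijections, so adding or deleting data points is not covered.

\appendix
\section{Supplementary Material: Other Readings of the Definitions}
Definition~\ref{def:parallax} follows the proofs in \cite{smith}, which measure lengths along $K$ and test distortion edge by edge. The definitions displayed there admit some variations. The proof of Theorem~\ref{thm:stability} covers each of them.

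\paragraph{Ambient balls.}
Equation (2.1) of \cite{smith} admits an edge when the $\alpha$-balls about its endpoints meet in $K$. If these are balls of $V$, then
\[
\rho_K(\{x,y\})=\inf_{p\in K}\max\{d_V(x,p),\,d_V(y,p)\}.
\]
This is at least $\rho_V(\{x,y\})$. It changes by at most $\kappa$ when $x$ and $y$ each move by at most $\kappa$, because each term does. So \eqref{eq:sandwich} and Lemma~\ref{lem:edge} still hold, and the proof uses nothing else about $\rho_K$. Section~\ref{sec:example} also stands, with $\rho_K(e)=\sqrt{1+\kappa^2}$.

\paragraph{Distortion of whole simplices.}
Extend $\rho_V$ and $\rho_K$ to simplices by taking the maximum over edges, with value $0$ on vertices. The simplices $\sigma$ with $\rho_K(\sigma)\leq\min\{\alpha,\rho_V(\sigma)+\varepsilon\}$ need not be closed under taking faces. Our $P_{\alpha,\varepsilon}$ is the largest complex contained in this set, and one could instead use the smallest complex containing it. That complex also grows with both parameters. It satisfies \eqref{eq:sandwich}, since each such $\sigma$ lies in $Q_\alpha$ and every simplex of $Q_\alpha$ qualifies when $\varepsilon\geq\alpha$. The proof of the theorem uses nothing else about $P$.

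\paragraph{Rips-like paths.}
Matching is also phrased in \cite{smith} along a path $L_\alpha=P_{\alpha,\varepsilon(\alpha)}$, where $\varepsilon(\cdot)$ is non-decreasing and $\varepsilon(0)=0$. Matching along such a path is \eqref{eq:ker} with $\varepsilon_1=\varepsilon(\lambda)$ and $\varepsilon_2=\varepsilon(\omega)$. Conversely, by Lemma~\ref{lem:filling}, every HM pair is matched along $L_\alpha=P_{\alpha,\alpha}=Q_\alpha$.

\paragraph{Infinite scales.}
A complex at scale $\infty$ is the union of those at finite scales. Since the datasets are finite, all of the filtrations are constant for large $\alpha$. An infinite $\delta$ or $\omega$ may therefore be replaced by a sufficiently large finite value.

\end{document}
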